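# Nyström Approximation for Sparse Kernel Methods: A Short Proof of the Recovery Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Jin, Shen, and Zhu (2015) bound the $\ell_1$ error of sparse kernel regression with a Nyström kernel matrix by $10\lambda\beta s$. We prove this bound by a single comparison of two objective values, without optimality conditions or auxiliary lemmas. The range of regularization parameters and the restricted eigenvalue cone are unchanged, the constant drops to $25/3$, and the solution need not be an exact minimizer. The printed definitions of $\beta$ and of the noise level have to be corrected, and we show by examples that the theorem is false otherwise. We also show that the accompanying spectral bound is false, and we prove a substitute that retains its consequence for power law spectra.

## Introduction

The Nyström method (Williams and Seeger 2001) replaces a kernel matrix by a low rank matrix built from a sample of its columns. Xu et al. (2015) ask whether a sparse coefficient vector can still be recovered after this replacement. Their main result, Theorem 2 of that paper, says that it can, provided that the original matrix satisfies a restricted eigenvalue condition and a suitable $\ell_2$ penalty is added.

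The only argument for this theorem that we know of is the original one. Its Lemma 1 is a first order optimality inequality, its Lemma 2 bounds the resulting gradient term from below by five terms, and a final step applies the restricted eigenvalue condition. Neither lemma is proved in the paper. The delicate term is the bias that arises when the approximate matrix is applied to the sparse vector. The usual Lasso analysis would bound its correlation with every column, but the direct estimate gives a factor $\sqrt n$ where the hypotheses allow only the sparsity $s$.

In this paper we avoid estimating these correlations. We observe that the hypotheses already force the Euclidean norm of the bias to be well below the desired error bound. We may therefore assume that the error dominates the bias, and then the bias is absorbed by completing a square.

The other ingredients are classical. Comparing objective values to obtain a cone condition is standard for the Lasso (Bunea, Tsybakov, and Wegkamp 2007; Bickel, Ritov, and Tsybakov 2009). The closest result for an exactly known design is Theorem 2.3 of Bunea (2008), which treats the elastic net with the same cone. Setting aside the case of a small error is also a known device; see the proof of Theorem 2.1 in van de Geer (2012). Using the $\ell_2$ penalty to restore the curvature lost in the approximation is the idea of Xu et al. (2015).

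## Nyström Approximation for Sparse Kernel Regression

Let $\mathbf K=[\kappa(\mathbf x_i,\mathbf x_j)]$ be an $n\times n$ positive semidefinite (PSD) kernel matrix and let $\mathbf y\in\mathbb R^n$ be the response. As in Xu et al. (2015), the kernel is normalized so that $\mathbf K_{ii}\le1$. Sample $m$ indices uniformly without replacement. Let $\mathbf K_a$ consist of the sampled columns and let $\mathbf K_b$ be the corresponding principal submatrix. The Nyström approximation is $\widehat{\mathbf K}=\mathbf K_a\mathbf K_b^\dagger\mathbf K_a^\top$. For $\lambda>0$ and $\gamma\ge0$, the estimator $\widehat\alpha$ is a minimizer of

$$F(\alpha)=\frac1{2n}\|\mathbf y-\widehat{\mathbf K}\alpha\|_2^2+\frac\gamma2\|\alpha\|_2^2+\lambda\|\alpha\|_1 .$$

The vector to be recovered is $\alpha_*$, with support $J$ of size $s$. Its residual and noise level are

$$\mathbf r=\mathbf y-\mathbf K\alpha_*,\qquad \varepsilon=\|\mathbf r\|_\infty .$$

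## Main Results

We write $\|\cdot\|_*$ for the spectral norm, $\|\mathbf K\|_1$ for the largest $\ell_1$ norm of a column of $\mathbf K$, and $\mathbf e_i$ for the standard basis vectors. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. Set

$$\Delta=\mathbf K-\widehat{\mathbf K},\qquad\delta=\|\Delta\|_* .$$

The restricted eigenvalue condition holds with constant $\beta\ge 0$ if

$$n\|v_J\|_2^2\le\beta\|\mathbf Kv\|_2^2\qquad\text{whenever}\qquad\|v_{J^c}\|_1\le4\|v_J\|_1. \tag{1}$$

**Theorem 1** *Assume (1), and let*

$$\gamma\ge\frac{2\delta}{n}\|\mathbf K\|_*, \tag{2}$$

$$\lambda\ge2\max\left(\frac{\varepsilon\|\mathbf K\|_1}{n}+\frac{\varepsilon\delta}{\sqrt n}+\frac{\delta\|\alpha_*\|_2}{n}(s+\delta),\ \gamma\|\alpha_*\|_\infty\right). \tag{3}$$

*Then every $\alpha$ with $F(\alpha)\le F(\alpha_*)$ satisfies*

$$\|\alpha-\alpha_*\|_1\le\frac{25}{3}\lambda\beta s .$$

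*In particular, $\|\widehat\alpha-\alpha_*\|_1\le10\lambda\beta s$.*

**Remark.** Conditions (2) and (3) and the last inequality are exactly those of Theorem 2 of Xu et al. (2015). Our definitions differ from their printed ones in three places.

- Their equation (6) defines $\beta(J)$ with unsquared norms, but their proof applies it in the squared form (1). The best $\beta$ in (1) is the square of their printed $\beta(J)$.
- They print $\varepsilon$ as the largest squared residual, whereas (3) needs the largest absolute residual.
- They print $\beta$ as a minimum over supports, but their proof needs a constant valid for the support of $\alpha_*$. We assume (1) for that support only, so the maximum over supports is also covered.

These corrections cannot be avoided. Examples 1–3 below show that undoing any one of them makes the theorem false.

To apply Theorem 1 one needs a bound on $\delta$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\mathbf K$, let $\mathbf U$ be an orthogonal matrix of corresponding eigenvectors, and put $\tau=n\max_{i,j}\mathbf U_{ij}^2\ge1$. Theorem 3 of Xu et al. (2015) asserts that, with high probability,

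$$\delta\le C'\sigma_{k+1}\sqrt{n/m}\,\log n\qquad\text{when } m\ge C\tau k\log n, \tag{4}$$

for universal constants $C$ and $C'$. This is false. Example 4 shows that the order $\sigma_{k+1}n/m$ obtained by Gittens (2011) cannot be improved in general, even when $\tau=1$. The following bound can be used instead.

**Theorem 2** *If $1\le k<n$ and $m\ge96\tau k\log n$, then with probability at least $1-n^{-3}$,*

$$\delta\le\frac1k\sum_{j>k}\sigma_j .$$

**Remark.** Theorem 2 follows from the known ridge leverage score argument (Bach 2013; El Alaoui and Mahoney 2015; Musco and Musco 2017), and we claim no novelty for it. Suppose that $\tau$ is bounded and $\sigma_j\le nj^{-p}$ with $p>1$. For $m\ge 96\tau\log n$, the largest admissible $k$ gives

$$\delta\le\frac{nk^{-p}}{p-1}=O\left(nm^{-p}\log^pn\right).$$

This implies the estimate $O(n^{3/2}m^{-p-1/2}\log^{p+1}n)$ that Xu et al. deduce from (4).

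## Analysis

The two proofs are independent. The first uses no outside result and applies to any symmetric matrix $\widehat{\mathbf K}$.

### Proof of Theorem 1

Put

$$h=\alpha-\alpha_*,\qquad H=\|h\|_1,\qquad u=\|h_J\|_1,\qquad D=\delta\|\alpha_*\|_2 .$$

We first check that $2D\le\lambda\beta s/2$. This is trivial if $s=0$. Otherwise, apply (1) to $\mathbf e_j$ with $j\in J$. Since $\mathbf K^2\preceq\|\mathbf K\|_*\mathbf K$ and $\mathbf K_{jj}\le1$, we get $n\le\beta\|\mathbf K\|_*$. Hence $2\delta\le\beta\gamma$ by (2), and (3) gives

$$2D\le\beta\gamma\sqrt s\,\|\alpha_*\|_\infty\le\lambda\beta s/2 .$$

So we may assume that $H>2D$.

Let $Q=\|\widehat{\mathbf K}h\|_2^2+n\gamma\|h\|_2^2$. Conditions (2) and (3) give, respectively,

$$\|\mathbf Kh\|_2^2=\|\widehat{\mathbf K}h\|_2^2+2\langle\mathbf Kh,\Delta h\rangle-\|\Delta h\|_2^2\le Q, \tag{5}$$

$$\|\widehat{\mathbf K}\mathbf r\|_\infty\le\varepsilon\|\mathbf K\|_1+\varepsilon\delta\sqrt n\le n\lambda/2-D. \tag{6}$$

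Now expand the squares in $2nF(\alpha)\le2nF(\alpha_*)$, using $\mathbf y-\widehat{\mathbf K}\alpha_*=\Delta\alpha_*+\mathbf r$:

$$\begin{aligned}
Q&\le2\langle\widehat{\mathbf K}h,\Delta\alpha_*\rangle+2\langle h,\widehat{\mathbf K}\mathbf r\rangle-2n\gamma\langle h,\alpha_*\rangle+2n\lambda(\|\alpha_*\|_1-\|\alpha\|_1)\\
&\le(Q/4+4D^2)+(n\lambda-2D)H+n\lambda u+2n\lambda(2u-H).
\end{aligned}$$

The four terms are bounded, in order, by $2D\sqrt Q\le Q/4+4D^2$, by (6), by $2\gamma\|\alpha_*\|_\infty\le\lambda$, and by the triangle inequality on $J$. Since $4D^2\le2DH$, this simplifies to

$$\tfrac34Q\le n\lambda(5u-H). \tag{7}$$

Thus $0<H\le5u$, so $h$ lies in the cone of (1). By the Cauchy–Schwarz inequality, (1), (5) and (7),

$$u^2\le s\|h_J\|_2^2\le\frac{\beta s}{n}Q\le\frac43\lambda\beta s\,(5u-H).$$

Multiplying by $H/u^2$ and using $H(5u-H)\le25u^2/4$ yields $H\le\frac{25}3\lambda\beta s$. ∎

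### Proof of Theorem 2

We use the matrix Chernoff bound for sampling without replacement.

**Theorem 3** *(Tropp 2011, Theorem 2.2; see also Gittens 2011, Proposition 2) Let $\mathbf X_1,\dots,\mathbf X_n$ be PSD matrices of size $n$ with average $\mathbf I$ and $\|\mathbf X_i\|_*\le L$. If $S$ is a uniformly random $m$-element subset of $\{1,\dots,n\}$, then $\frac1m\sum_{i\in S}\mathbf X_i\succeq\frac12\mathbf I$ with probability at least $1-ne^{-m/(8L)}$.*

Let $t_0=\frac1k\sum_{j>k}\sigma_j$ and fix $t>t_0$. Define

$$\phi_i=\mathbf K^{1/2}\mathbf e_i,\qquad\mathbf B=(\mathbf K+t\mathbf I)^{-1/2},\qquad\mathbf X_i=\mathbf B(n\phi_i\phi_i^\top+t\mathbf I)\mathbf B .$$

The $\mathbf X_i$ have average $\mathbf I$, and

$$\|\mathbf X_i\|_*\le1+n\sum_j\mathbf U_{ij}^2\frac{\sigma_j}{\sigma_j+t}\le1+\tau\left(k+\frac{kt_0}{t}\right)\le3\tau k .$$

By Theorem 3, with probability at least $1-n^{-3}$ the sample $S$ satisfies

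$$\frac nm\sum_{i\in S}\phi_i\phi_i^\top+t\mathbf I\succeq\frac12(\mathbf K+t\mathbf I). \tag{8}$$

Let $\Phi$ have columns $\phi_i$, $i\in S$, and let $\mathbf P$ be the orthogonal projection onto the orthogonal complement of its range. Multiplying (8) by $\mathbf P$ on the left and right gives $\mathbf P\mathbf K\mathbf P\preceq t\mathbf P$. Since $\mathbf K_a=\mathbf K^{1/2}\Phi$ and $\mathbf K_b=\Phi^\top\Phi$, we have $\Delta=\mathbf K^{1/2}\mathbf P\mathbf K^{1/2}$. Hence $\delta=\|\mathbf P\mathbf K\mathbf P\|_*\le t$.

We have shown that $\Pr(\delta\le t)\ge1-n^{-3}$ for every $t>t_0$. Letting $t$ decrease to $t_0$ completes the proof. ∎

## Examples

### Examples for the Recovery Bound

In Examples 1–3 we take $\alpha_*=\mathbf e_1$, $\gamma=0$ and $\widehat{\mathbf K}=\mathbf K=\operatorname{diag}(k_1,\dots,k_n)$. Condition (2) then holds, and (3) reduces to $\lambda\ge2\varepsilon\|\mathbf K\|_1/n$. For $\mathbf y\ge0$ the minimizer is

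$$\widehat\alpha_i=\max(k_iy_i-n\lambda,\,0)/k_i^2 .$$

**Example 1 (unsquared norms).** Let $\mathbf K=\mathbf I$, $\mathbf y=\mathbf e_1$ and $\lambda=1/n$. Then $\widehat\alpha=0$ and the error is $1$. The unsquared definition gives $\beta(J)=\sqrt n$, so the asserted bound $10/\sqrt n$ fails for $n>100$. With (1) we have $\beta=n$ and $\lambda\beta s=1$, so Theorem 1 is sharp up to its constant.

**Example 2 (squared residuals).** Let $\mathbf K=\mathbf I$, $\beta=n$, $t=1/100$ and $\mathbf y=(1+t)\mathbf e_1$. Taking $\varepsilon=t^2$ would permit $\lambda=2t^2/n$. The error is then $t-2t^2=0.0098$, while $10\lambda\beta s=0.002$.

**Example 3 (minimum over supports).** Let $n=2$, $\mathbf K=\operatorname{diag}(1/4,1)$, $\mathbf y=\mathbf e_1/4$ and $\lambda=1/32$. Then $\widehat\alpha=0$ and the error is $1$. The support $\{2\}$ satisfies (1) with $\beta=2$, so minimizing over supports would give a bound of at most $5/8$.

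### Example for the Spectral Bound

Matrices of the following form are used for lower bounds by Boutsidis, Drineas, and Magdon-Ismail (2011) and by Wang and Zhang (2013). We only add the observation that they meet the coherence hypothesis of (4).

**Example 4.** Let $n$ be a power of two and let $\mathbf K=\frac12(\mathbf I+\mathbf 1\mathbf 1^\top)$. The columns of the normalized Sylvester–Hadamard matrix are eigenvectors, so $\tau=1$, and $\sigma_2=1/2$. For any sample of size $m<n$, the matrix $\Delta$ vanishes on the sampled rows and columns. On the remaining block of size $n-m$ it is the Schur complement $\frac12\left(\mathbf I+\frac1{m+1}\mathbf 1\mathbf 1^\top\right)$. Therefore

$$\delta=\sigma_2\,\frac{n+1}{m+1}.$$

Take $k=1$ and $m=\lceil C\log n\rceil$. Whatever the constants $C$ and $C'$, every sample violates (4) once $n$ is large.

## Conclusion

Once its definitions are corrected, the recovery bound of Xu et al. (2015) follows from one expansion of the objective, because the bias of the approximation is already below the target accuracy. The proof gives a smaller constant and covers any iterate whose objective value is at most that of $\alpha_*$. Their spectral bound does not hold in general, but its consequence for power law spectra does.
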